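# How Much Can One Question Add to an Empirical Test?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tester follows an expert's forecasts of a binary process. She may also ask one question, with $k$ possible answers, about his entire theory. She must reject any true theory with probability at most $\varepsilon$.

Suppose that the answer is computed from the theory, and that a rejection must rest on the answer and on the data and forecasts to date. I show that an uninformed expert can then pass, on every data sequence, with probability arbitrarily close to $\max\{0,1-k\varepsilon\}$, and that some test allows him no more.

Suppose instead that the expert answers as he likes, and that the verdict is a Borel function of the answer, the infinite data sequence and the forecasts made along it. Then, for every $\eta>0$, he can pass with probability $1-\varepsilon-\eta$ on all but $27\eta^{-3}\ln k$ sequences. He can also pass with probability arbitrarily close to $(1-\varepsilon)/2$ on every sequence, and this is the best bound that holds for all $k$.

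## 1. Introduction

Alice is approached by an expert who claims to know the law of a sequence of 0's and 1's. He hands her a *theory*, which is a probability measure on the infinite sequences. She wants a test that seldom rejects a true theory, and that an uninformed expert cannot count on passing by drawing his theory at random. This paper asks how many bits of information about the theory she needs, beyond the forecasts that it makes as the data arrive.

The forecasts alone are not enough. Foster and Vohra (1998) show that an uninformed expert can pass the calibration test, and Sandroni (2003) shows the same for finite-horizon tests that accept the truth. The strongest results of this kind are those of Olszewski and Sandroni (2008) and Shmaya (2008). The first covers *future-independent* tests, which reject in finite time using the forecasts made up to that time. The second covers Borel *prequential* tests, which may wait forever but use only the forecasts along the realized sequence. In both cases, if the truth passes with probability $1-\varepsilon$, then the uninformed expert can do almost as well on every sequence.

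Sandroni (2004) lets Alice read the whole theory, and calls a test *good* if it leaves any gap between the two experts' chances of avoiding rejection in finite time. He shows that rejection can always be delayed for any given number of periods (see also Olszewski and Sandroni (2009a)). He then takes a limit of the delaying strategies and concludes that no test is good. That limit, however, need only be finitely additive, and the conclusion does not hold. Dekel and Feinberg (2006) construct a nonmanipulable test under the continuum hypothesis. Olszewski and Sandroni (2009b) construct one without it, and theirs rejects in finite time. It extracts infinitely much information from the theory. So it is natural to ask how much of Sandroni's conclusion survives when Alice extracts only a little.

One yes-or-no question already overturns it. Let Alice ask whether the theory gives the all-zero sequence probability below $1/2$.

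- If it does not, she rejects as soon as she sees a 1.
- If it does, she rejects when the first 1 follows a string of 0's to which the theory gave probability below $1/2$.

In either case the truth is rejected with probability at most $1/2$. Yet every theory is rejected if the first 1 comes late enough. So any random choice of theory fails with probability close to one on some sequence.

My first result finds the exact worth of such questions when the test is otherwise future-independent. Suppose that true theories with answer $b$ are rejected with probability at most $\varepsilon_b$. Then the uninformed expert can hold his chance of rejection arbitrarily close to $\sum_b\varepsilon_b$, or lower, and for some tests he can do no better. The question may be any function of the theory with finitely or countably many values. In particular, each bit doubles the rejection probability that Alice can force, until it reaches one. Total failure of manipulation at level $\varepsilon$ takes exactly $\lceil 1/\varepsilon\rceil$ possible answers.

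My second result concerns answers that Alice cannot check. The expert then chooses his own test from a menu. A finite menu of future-independent tests gains her nothing. A menu of $k$ Borel prequential tests can open a gap between the two experts, but the uninformed expert can nearly close it outside a set of $O(\log k)$ sequences. As a consequence, no finite menu of such tests holds his chance of passing below $(1-\varepsilon)/2$. Finite menus come arbitrarily close to this bound, whereas a countably infinite menu can hold him to zero.

With a single possible answer, these results reduce to the theorems of Olszewski and Sandroni (2008) and Shmaya (2008). I use the minimax method of the former and the determinacy method of the latter. My examples adapt the device of rejecting near a fixed sequence, which is used by Olszewski and Sandroni (2009b). Pomatto, Al-Najjar and Sandroni (2014) study the role of countable additivity in such tests. A different way around the impossibility results is to restrict the admissible theories, as in Sandroni and Shmaya (2013) and Pomatto (2021). Here every theory is admissible. To my knowledge, the effect of a question with finitely many answers has not been determined before.

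Section 2 states the results and explains the arguments informally. Section 3 concludes, and Section 4 contains the proofs.

## 2. Model and Results

Let $\Omega=\{0,1\}^\infty$, and let $\bar\Omega$ be the set of finite histories, including the empty one. A history $s$ has length $|s|$, and $C(s)$ is the cylinder of sequences that extend it. The first $n$ outcomes of $w\in\Omega$ are denoted $w|n$. Concatenation is written by juxtaposition, as in $0^n10^\infty$.

A theory is a Borel probability measure $P\in\Delta(\Omega)$, and $\Delta(\Omega)$ has the weak topology. I write $P(s)$ for $P(C(s))$. When $P(s)>0$, the *forecast* of $P$ at $s$ is $P(s1)/P(s)$.

**Definition 1.** A *test* is a function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ whose rejection sets $R(P)=\{w\mid T(w,P)=0\}$ are Borel. Its *error* at $P$ is $P(R(P))$. It has *level* $\varepsilon$ if its error is at most $\varepsilon$ at every $P$. Its *value* is

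$$V(T)=\sup_\zeta\ \inf_{w\in\Omega}\ \zeta\{P\mid T(w,P)=1\},$$

where $\zeta$ ranges over Borel probability measures on $\Delta(\Omega)$. Sets that are not Borel are given their inner measure.

The value is the chance of passing that an uninformed expert can secure. A test with open rejection sets, level $\varepsilon$ and value below $1-\varepsilon$ is good in the sense of Sandroni (2004).

**Definition 2.** A test is *future-independent* if there are sets $D(s)\subseteq\Delta(\Omega)$, $s\in\bar\Omega$, with two properties:

1. $T(w,P)=0$ if and only if $P\in D(w|n)$ for some $n$.
2. Whether $P\in D(s)$ depends only on the probabilities that $P$ gives to histories of length $|s|$.

The sets $D(s)$ play the role of Sandroni's dual cylinders. Taking unions over prefixes, I assume that $D(s)\subseteq D(t)$ whenever $t$ extends $s$.

**Definition 3.** A test is *prequential* if $T(w,P)$ is a Borel function of $w$ and the sequence $(P(w|n))_{n\ge0}$.

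### 2.1. Answers computed from the theory

**Definition 4.** Let $B$ be $\{1,\dots,k\}$ or $\{1,2,\dots\}$. A test $T$ *asks the question* $q:\Delta(\Omega)\to B$ if there are future-independent tests $T^b$, $b\in B$, such that

$$T(w,P)=T^{q(P)}(w,P)\quad\text{for all }w\text{ and }P.$$

No regularity is required of $q$. Such a test rejects only in finite time.

**Proposition 1.** *Suppose that $T$ asks the question $q$, and that its error at each $P$ is at most $\varepsilon_{q(P)}$. Then*

$$V(T)\ \ge\ 1-\sum_{b\in B}\varepsilon_b .$$

**Proposition 2.** *For any nonnegative numbers $(\varepsilon_b)_{b\in B}$, some test $T$ satisfies the hypotheses of Proposition 1 and has*

$$V(T)=\max\Big\{0,\ 1-\sum_{b\in B}\varepsilon_b\Big\}.$$

*The question can be taken to be Borel, and each $T^b$ to be prequential.*

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Among tests of level $\varepsilon$ that ask a question with $k$ answers, the least value is $\max\{0,1-k\varepsilon\}$. So two answers suffice for a good test, and value zero is attainable if and only if $k\ge1/\varepsilon$.*

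Proposition 1 resembles a union bound, but the obvious union argument fails. The test $T^b$ may reject a true theory with certainty when $q(P)\ne b$. Nor can the expert fix an answer $b$ and apply the minimax theorem to $T^b$, because the theories with that answer need not form a compact or a convex set.

The proof treats $\varepsilon_b$ as a budget. Nature assembles a process by laying down a little probability at a time, and the expert is confined to theories that dominate the mass already laid down. Given such a theory, charge to answer $b$ the mass on which $T^b$ rejects. An answer that has overspent its budget cannot be that theory's answer.

Now consider the harder test that rejects whenever any answer still within budget rejects. It has enough continuity for the minimax theorem. If the expert cannot hold his chance of failing it to $c$, then Nature has more mass to lay down that depletes the budgets at rate $c$. She has one unit of mass in all, so $c\le\sum_b\varepsilon_b$.

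### 2.2. Answers chosen by the expert

**Definition 5.** A *menu* $M$ is a family of tests $(T^b)_{b\in B}$. It has *level* $\varepsilon$ if, for every $P$, some $T^b$ has error at most $\varepsilon$ at $P$. A *strategy* is a Borel probability measure $\zeta$ on $\Delta(\Omega)\times B$. It *passes on $w$* with probability $\zeta\{(P,b)\mid T^b(w,P)=1\}$. The *value* $V(M)$ is the supremum over $\zeta$ of the infimum over $w$ of this probability.

So the expert chooses both a theory and a test before any data are seen.

**Proposition 3.** *Let $M$ be a menu of $k<\infty$ tests with level $\varepsilon$.*

*(i) If the tests are future-independent, then $V(M)\ge1-\varepsilon$.*

*(ii) If the tests are prequential, then for every $\eta\in(0,1)$ there are a strategy and a set $F\subset\Omega$ with*

$$|F|\le 27\,\eta^{-3}\ln k$$

*such that the strategy passes on every $w\notin F$ with probability at least $1-\varepsilon-\eta$.*

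*(iii) If the tests are prequential, then*

$$V(M)\ge\max\Big\{1-k\varepsilon,\ \frac{1-\varepsilon}{2}\Big\}.$$

**Proposition 4.** *Fix $\varepsilon\in(0,1)$. The following statements concern menus of prequential tests with level $\varepsilon$.*

*(i) If $k\varepsilon\le1$, some menu of $k$ tests has value at most $1/(1+k\varepsilon)$.*

*(ii) The infimum of the values of finite menus is $(1-\varepsilon)/2$.*

*(iii) Some menu of $k$ tests has the following property. For every strategy and every $\eta>0$, there are at least $\lfloor\ln k/\ln\lceil1/\varepsilon\rceil\rfloor$ sequences on which the strategy passes with probability below $1/2+\eta$.*

Thus the factor $k$ in Proposition 3(iii) is sharp as $\varepsilon\to0$, and the factor $1/2$ is sharp as $k\to\infty$. The order $\ln k$ in Proposition 3(ii) is sharp whenever $\varepsilon+\eta<1/2$.

Finiteness of the menu is essential. Let $T^b$ reject when the first 1 follows at least $b$ zeros. This infinite menu has every positive level. Its value is zero, because each of its tests rejects $0^n10^\infty$ for all large $n$.

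Proposition 3(ii) does not follow from Shmaya's theorem. The choice of $b$ is a move that Nature never observes, and infinite games with hidden information can fail to have a value (see Castellon Koltun, Lehrer and Solan (2025) and the references there).

The proof stops each sequence when its probability under the theory first becomes small. The continuations from these stopping points are individually almost negligible. So the error vectors that they can produce form an almost convex set, as in the Shapley–Folkman lemma (Starr (1969)). A separating hyperplane then gives one lottery over the menu whose average error is small for all continuations. The expert can use that lottery without revealing its outcome, as in Aumann and Maschler (1995). This handles every sequence except the large atoms of the theory, and those are few.

## 3. Conclusion

For tests that are future-independent apart from one question about the theory, the impossibility of a good test holds up to a factor equal to the number of answers, and this factor is exact. If the expert may answer as he pleases, a finite question is worth much less. With future-independent tests it is worth nothing. With prequential tests, he can confine any given excess over the error level to finitely many sequences.

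I leave two cases open. One is the exact least value of a prequential menu for fixed $k\ge2$ and $\varepsilon$. The other is whether Proposition 1 remains true when the tests $T^b$ are prequential but not future-independent.

## 4. Proofs

### 4.1. Preliminaries

Given $\gamma\in(0,1)$, choose integers $N_n\ge3$ with $\prod_{n\ge0}(1-2/N_n)\ge1-\gamma$, and let

$$G_n=\{1/N_n,\ 2/N_n,\ \dots,\ (N_n-1)/N_n\}.$$

Let $X$ be the set of theories whose forecast at each $s$ lies in $G_{|s|}$. These theories have full support, and $X$ is homeomorphic to the compact metrizable space $\prod_{s}G_{|s|}$. For a future-independent test, membership in $D(s)$ depends on finitely many coordinates. Hence $D(s)\cap X$ is both open and closed in $X$.

A *rule* $\tau$ for Nature gives the probability of the next outcome as a function of the past outcomes and past forecasts. Let $Q_{\tau,P}$ be the law of the outcomes when $\tau$ faces the forecasts of $P\in X$. Inequalities between measures are meant setwise. It suffices to check them on cylinders.

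Lemmas 1 and 3 follow the argument of Shmaya (2008).

**Lemma 1.** *For every rule $\tau$, some $P\in X$ satisfies $P\ge(1-\gamma)Q_{\tau,P}$. In particular, every measure on $\Omega$ of mass at most $1-\gamma$ is dominated by some $P\in X$.*

*Proof.* Define the forecasts of $P$ by induction on $n=|s|$. The forecasts at the proper prefixes of $s$ determine the probability $a$ that $\tau$ gives to 1 at $s$. Put $\kappa=1-2/N_n$. The interval $[\kappa a,\,1-\kappa(1-a)]\subseteq[0,1]$ has length $2/N_n$, so its interior contains some $g\in G_n$. Let $g$ be the forecast at $s$. Then $g\ge\kappa a$ and $1-g\ge\kappa(1-a)$. Multiplying along a history gives the first claim. The second follows by taking a rule that ignores forecasts. ∎

For a summable function $\mu:\bar\Omega\to[0,\infty)$, write $|\mu|=\sum_s\mu(s)$. Let $\hat\mu$ be the measure on $\Omega$ obtained by placing mass $\mu(s)$ at $s0^\infty$ for each $s$. For a future-independent test, $P\in D(s)$ implies $s0^\infty\in R(P)$. Hence

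$$\sum_s\mu(s)\,\mathbf 1[P\in D(s)]\ \le\ \hat\mu(R(P)).\tag{4.1}$$

**Lemma 2.** *Let $K$ be a nonempty compact metric space, let $c$ be a real number, and let $\ell_s:K\to[0,1]$, $s\in\bar\Omega$, be lower semicontinuous. Then one of the following holds.*

*(a) Some Borel probability $\zeta$ on $K$ has $\int\ell_s\,d\zeta\le c$ for all $s$.*

*(b) Some finitely supported probability $\nu$ on $\bar\Omega$ has $\sum_s\nu(s)\ell_s(z)>c$ for all $z\in K$.*

*Proof.* The function $H(\zeta,\nu)=\sum_s\nu(s)\int\ell_s\,d\zeta$ is affine in each argument. It is lower semicontinuous in $\zeta$ on the compact Hausdorff space $\Delta(K)$. Under these conditions, Fan's (1953) Theorem 2 gives $\min_\zeta\sup_\nu H=\sup_\nu\min_\zeta H$. If this number is at most $c$, then (a) holds. Otherwise (b) holds. ∎

I also use the determinacy theorem of Martin (1998); see also Maitra and Sudderth (1998). It concerns infinite two-player zero-sum games with simultaneous moves, perfectly observed past moves, and finite action sets that may vary with the period. If the payoff is bounded and Borel, such a game has a value in behavior strategies.

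**Lemma 3.** *Let $L(w,P)\in[0,1]$ be a Borel function of $w$ and the forecasts of $P\in X$ along $w$. For every $c$, one of the following holds.*

*(a) Some Borel probability $\zeta$ on $X$ has $\int L(w,P)\,\zeta(dP)\le c+\gamma$ for all $w$.*

*(b) Some rule $\tau$ has $\int L(w,P)\,Q_{\tau,P}(dw)>c$ for all $P\in X$.*

*Moreover, (a) holds for $c=W/(1-\gamma)$, where $W=\sup_{P\in X}\int L(w,P)\,P(dw)$.*

*Proof.* Consider the game in which, at date $n$, the expert picks a forecast in $G_n$ while Nature picks an outcome. The expert pays $L$. If the value exceeds $c$, Nature has a rule as in (b).

Otherwise the expert has a behavior strategy that holds his expected payment to $c+\gamma$. Use it to draw a forecast at every history $s$, given $s$ and the forecasts already drawn at its proper prefixes. This defines $\zeta$. Along a fixed $w$, the forecasts have the same law as in play against $w$, so (a) holds.

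If (b) held for $c=W/(1-\gamma)$, Lemma 1 would give a $P\in X$ with $\int L(w,P)\,P(dw)>W$. This is impossible. ∎

Lemmas 1 and 3 apply equally to the continuation after any history $s$, with the grids $G_{|s|},G_{|s|+1},\dots$

### 4.2. Proof of Proposition 1

Assume that $\sum_b\varepsilon_b<1$, since otherwise there is nothing to prove. Fix $c$ with $\sum_b\varepsilon_b<c<1$. It suffices to show that $V(T)\ge1-c$. Choose $\gamma>0$ and $\eta_b>0$ such that

$$\sum_b(\varepsilon_b+2\eta_b)<(1-\gamma)c.\tag{4.2}$$

Let $D_b(s)$ be the sets that define $T^b$. For $\mu:\bar\Omega\to[0,\infty)$ with $|\mu|\le1-\gamma$, put

$$K(\mu)=\{P\in X\mid P\ge\hat\mu\},\qquad f_b^\mu(P)=\sum_s\mu(s)\,\mathbf 1[P\in D_b(s)].$$

The set $K(\mu)$ is compact, and it is nonempty by Lemma 1. Each $f_b^\mu$ is continuous on $X$, being a uniformly convergent sum of continuous functions. By (4.1) and the bound on the error of $T$,

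$$f^\mu_{q(P)}(P)\le\varepsilon_{q(P)}\quad\text{for all }P\in K(\mu).\tag{4.3}$$

Define

$$\Phi^\mu(P)=\sum_b\min\{f_b^\mu(P),\ \varepsilon_b+2\eta_b\}.$$

Call $\mu$ *admissible* if $|\mu|\le1-\gamma$ and $\Phi^\mu\ge c|\mu|$ everywhere on $K(\mu)$. The zero function is admissible. Since $K(\mu)$ is nonempty, (4.2) shows that every admissible $\mu$ satisfies the strict inequality $|\mu|<1-\gamma$.

Order the admissible functions pointwise. Let $\mu$ be the supremum of a chain $(\mu_i)$. Then $|\mu|=\sup_i|\mu_i|$. Also $K(\mu)\subseteq K(\mu_i)$ and $\Phi^\mu\ge\Phi^{\mu_i}$ for every $i$. So $\mu$ is admissible. By Zorn's lemma there is a maximal admissible function. From now on, $\mu$ denotes one such function.

For $n\ge1$ and $s\in\bar\Omega$, let

$$O_n(s)=\bigcup_{b\in B,\ b\le n}\{P\in K(\mu)\mid f_b^\mu(P)<\varepsilon_b+\eta_b\ \text{ and }\ P\in D_b(s)\},$$

and let $O(s)=\bigcup_nO_n(s)$. These sets are open in $K(\mu)$. Apply Lemma 2 on $K(\mu)$, with $\ell_s$ the indicator of $O(s)$.

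Suppose that alternative (b) holds, with some $\nu$. The sets

$$\Big\{P\in K(\mu)\ \Big|\ \sum_s\nu(s)\,\mathbf 1[P\in O_n(s)]>c\Big\}$$

are open, increase with $n$, and cover $K(\mu)$. By compactness one of them is all of $K(\mu)$. Fix that $n$. Choose $\delta>0$ such that $|\mu|+\delta\le1-\gamma$ and $\delta\le\eta_b$ for all $b\le n$. Put $\mu'=\mu+\delta\nu$.

Take any $P\in K(\mu')$, so that also $P\in K(\mu)$. If $b\le n$ and $f_b^\mu(P)<\varepsilon_b+\eta_b$, then $f_b^{\mu'}(P)<\varepsilon_b+2\eta_b$. In passing from $\mu$ to $\mu'$, the $b$th term of $\Phi$ therefore rises by the full amount $\delta\sum_s\nu(s)\mathbf 1[P\in D_b(s)]$. No other term falls. Hence

$$\Phi^{\mu'}(P)\ \ge\ \Phi^\mu(P)+\delta\sum_s\nu(s)\,\mathbf 1[P\in O_n(s)]\ >\ c|\mu|+c\delta\ =\ c|\mu'|.$$

So $\mu'$ is admissible, which contradicts the maximality of $\mu$.

Therefore alternative (a) holds: some $\zeta$ on $K(\mu)$ has $\zeta(O(s))\le c$ for all $s$. Fix $w$. The sets $O(w|n)$ increase with $n$, so their union has probability at most $c$. By (4.3), this union contains every $P\in K(\mu)$ that $T$ rejects on $w$. Thus $V(T)\ge1-c$. ∎

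### 4.3. Proof of Proposition 2

Alice needs to reject with a prescribed probability $\theta\in[0,1]$, and she can draw the randomness from the data. The *$\theta$-lottery started at $s$* works as follows.

Begin with the interval $I_0=[0,1]$. At the $j$th period after $s$, let $I_j$ be the closed left half of $I_{j-1}$ if the outcome is the one that $P$ considers less likely. Otherwise let $I_j$ be the closed right half. In a tie, or after a history of probability zero, count 1 as the less likely outcome. Reject at the first $j\ge0$ with $I_j\subseteq[0,\theta]$.

**Lemma 4.** *For every $P$, the probability that $s$ occurs and the lottery rejects is at most $\theta P(s)$. Moreover, exactly $\lfloor\theta2^m\rfloor$ of the $2^m$ continuations of length $m$ lead to rejection within $m$ periods.*

*Proof.* For the first claim, assume $P(s)>0$. Let $M_j$ be the fraction of $I_j$ that lies in $[0,\theta]$. It is the average of the fractions for the two halves of $I_j$. The left half has the weakly larger fraction, and it is selected with conditional probability at most $1/2$. So, given $s$, the sequence $M_j$ is a nonnegative supermartingale starting at $\theta$. It reaches 1 with probability at most $\theta$.

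For the second claim, the continuations of length $m$ correspond one-to-one to the dyadic intervals of length $2^{-m}$. ∎

If all $\varepsilon_b$ vanish, take the test that never rejects. Otherwise put $\theta=\min\{1,\sum_b\varepsilon_b\}$, and choose $\lambda_b\ge0$ with $\sum_b\lambda_b=1$ and $\theta\lambda_b\le\varepsilon_b$. Let $a_0=0$ and $a_b=\lambda_1+\dots+\lambda_b$.

The question locates $x(P)=P(\{0^\infty\})$. If $x(P)<1$, let $q(P)$ be the $b$ with $a_{b-1}\le x(P)<a_b$. If $x(P)=1$, let $q(P)=1$.

The test $T^b$ *flags* the history $0^n1$ if $P(0^n)<a_b$ or $P(0^n1)=0$. It starts the $\theta$-lottery at each flagged history, and it rejects in no other way. It is future-independent and prequential.

Let $b=q(P)$. If $x(P)=1$, every history $0^n1$ is flagged and has probability zero. If $x(P)<1$, then $P(0^n)$ decreases to $x(P)<a_b$. Let $n_0$ be the first $n$ with $P(0^n)<a_b$. Every $0^n1$ with $n\ge n_0$ is flagged, and the flagged histories have total probability

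$$P(0^{n_0})-x(P)\le a_b-a_{b-1}=\lambda_b.$$

In both cases, Lemma 4 bounds the error by $\theta\lambda_b\le\varepsilon_b$.

In both cases, also, $0^n1$ is flagged for all large $n$. By Lemma 4, for every $P$ and $m$,

$$2^{-m}\sum_{v\in\{0,1\}^m}T^{q(P)}(0^n1v0^\infty,P)\ \le\ 1-\theta+2^{-m}\quad\text{for all large }n.\tag{4.4}$$

Integrate against any $\zeta$. By Fatou's lemma for bounded functions, the limit superior of the integrals is at most $1-\theta+2^{-m}$. Each integral is an average of passing probabilities on fixed sequences. Since $m$ is arbitrary, $V(T)\le1-\theta$. Proposition 1 gives equality. ∎

This upper bound holds for a countably additive $\zeta$ on any $\sigma$-algebra that makes the passing events measurable. So it also covers the strategies allowed by Sandroni (2004). Corollary 1 follows by setting every $\varepsilon_b=\varepsilon$.

### 4.4. Proof of Proposition 3

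Write $R_b(P)$ for the rejection sets of $T^b$.

**Part (i).** Apply Lemma 2 with $K=X\times B$, $\ell_s(P,b)=\mathbf 1[P\in D_b(s)]$ and $c=\varepsilon/(1-\gamma)$. Given $\nu$, Lemma 1 provides $P\ge(1-\gamma)\hat\nu$ in $X$. Choose $b$ with $P(R_b(P))\le\varepsilon$. By (4.1), $\sum_s\nu(s)\ell_s(P,b)\le c$. So alternative (b) fails and (a) holds. Since $\ell_{w|n}$ increases with $n$, the resulting strategy is rejected with probability at most $c$ on every $w$. Let $\gamma\to0$.

**The bound $1-k\varepsilon$ in part (iii).** Put $c=k\varepsilon/(1-\gamma)$, and apply Lemma 3 to each loss $1-T^b$. Suppose that alternative (b) holds for every $b$, with rules $\tau_b$. Let $\tau$ average the $\tau_b$ using posterior weights from a uniform prior on $b$. Then $Q_{\tau,P}=k^{-1}\sum_bQ_{\tau_b,P}$ for every $P\in X$. The theory $P$ given by Lemma 1 satisfies

$$P(R_b(P))\ \ge\ \frac{1-\gamma}{k}\,Q_{\tau_b,P}(R_b(P))\ >\ \varepsilon\quad\text{for every }b.$$

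This contradicts the level of the menu. So (a) holds for some $b$, and $V(M)\ge1-c-\gamma$. Let $\gamma\to0$. For $k=1$ this also proves part (ii), with $F$ empty.

**Part (ii).** Let $k\ge2$. Put $\alpha=\eta/3$ and $\delta=\alpha^2/\ln k$, so that $\delta<1$. Choose $\gamma$ so small that, with $c=(\varepsilon+\alpha)/(1-\gamma)$,

$$\frac{c+\gamma}{1-\gamma}+\gamma\le\varepsilon+2\alpha.\tag{4.5}$$

Call $s$ a *leaf* of $P\in X$ if $P(s)<\delta$ and every proper prefix of $s$ has probability at least $\delta$. Distinct leaves have disjoint cylinders. A sequence $w$ passes through no leaf if and only if $P(\{w\})\ge\delta$.

The *record* $h_s(P)$ consists of $s$ and the forecasts of $P$ at the proper prefixes of $s$. It determines $P(s)$, and it determines whether $s$ is a leaf. A *continuation* $y$ at $s$ specifies grid forecasts at $s$ and at all its extensions.

Because $T^b$ is prequential, the conditional probability given $s$ that it rejects a true theory depends only on that theory's record $h$ and continuation $y$. Call this probability $v_b(h,y)$. For $p\in\Delta(B)$, define

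$$W(h,p)=\sup_y\sum_bp_b\,v_b(h,y).$$

This function is 1-Lipschitz in $p$ for the $\ell^1$ norm.

*Step 1. For every $P\in X$ there is a $p\in\Delta(B)$ with*

$$\sum_{s\text{ a leaf of }P}P(s)\,W(h_s(P),p)\le\varepsilon+\alpha.\tag{4.6}$$

Let $A\subseteq[0,1]^k$ consist of the vectors

$$\Big(\sum_{s\text{ a leaf of }P}P(s)\,v_b(h_s(P),y_s)\Big)_{b\in B},$$

as the continuations $y_s$ vary. Inserting the $y_s$ into $P$ produces a theory $P'\in X$ with the same records at the leaves. Coordinate $b$ of the vector is at most $P'(R_b(P'))$. Hence every vector in $A$ has a coordinate that is at most $\varepsilon$.

Let $\bar z=\sum_i\pi_iz^i$ be a convex combination of vectors in $A$. At each leaf independently, draw an index $i$ with probability $\pi_i$, and use the continuation belonging to $z^i$. This gives a random vector $Z\in A$ with mean $\bar z$.

Each coordinate of $Z$ is a sum of independent terms lying in $[0,P(s)]$, and the sum of $P(s)^2$ over the leaves is at most $\delta$. Hoeffding's (1963) inequality, which extends to countable sums by bounded convergence, gives

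$$\Pr(Z_b\le\bar z_b-\alpha)\le e^{-2\alpha^2/\delta}=k^{-2}.$$

Since $k\cdot k^{-2}<1$, some realization has $Z_b>\bar z_b-\alpha$ for all $b$. Thus $\min_b\bar z_b<\varepsilon+\alpha$.

The convex hull of $A$ is therefore disjoint from the open convex set $\{z\mid z_b>\varepsilon+\alpha\text{ for all }b\}$. Separation gives a $p\in\Delta(B)$ with $p\cdot z\le\varepsilon+\alpha$ on $A$. The continuations at different leaves can be chosen separately, so the supremum of $p\cdot z$ over $A$ is the left side of (4.6).

*Step 2. A random choice of $(P,p)$.* On $K=X\times\Delta(B)$, define $\ell_s(P,p)=W(h_t(P),p)$ if some prefix $t$ of $s$, possibly $s$ itself, is a leaf of $P$. Set $\ell_s(P,p)=0$ otherwise. This function depends on finitely many forecasts and is continuous in $p$, so it is continuous on $K$.

Given a finitely supported probability $\nu$, take $P\ge(1-\gamma)\hat\nu$ in $X$, and take $p$ from Step 1. Then

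$$\sum_s\nu(s)\,\ell_s(P,p)\ \le\sum_{t\text{ a leaf of }P}\hat\nu(C(t))\,W(h_t(P),p)\ \le\ c.$$

By Lemma 2, some probability $\xi$ on $K$ has $\int\ell_s\,d\xi\le c$ for all $s$. For each $w$, the functions $\ell_{w|n}$ increase to a limit $\ell_w$. By monotone convergence, $\int\ell_w\,d\xi\le c$.

*Step 3. The strategy.* Fix a finite set $\Pi\subset\Delta(B)$ and a Borel map $p\mapsto p'\in\Pi$ with $\|p-p'\|_1\le\gamma$. For each record $h$ at a history $s$ and each $p'\in\Pi$, apply Lemma 3 after $s$ to the loss $\sum_bp'_b(1-T^b)$. This gives a distribution $\zeta_{h,p'}$ over continuations. On every $w\in C(s)$, its expected loss is at most $W(h,p')/(1-\gamma)+\gamma$.

The expert proceeds as follows.

1. He draws $(P,p)$ from $\xi$.
2. At each leaf $s$ of $P$, he replaces the continuation by an independent draw from $\zeta_{h_s(P),p'}$.
3. He draws $b$ from $p'$, independently of these continuations, and announces the modified theory together with $b$.

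There are only countably many pairs $(h,p')$, so this defines a Borel strategy. The replacements leave the records at the leaves unchanged.

Fix $w$ and condition on $(P,p)$. If $w$ passes through a leaf of $P$, the probability of rejection is at most $(\ell_w(P,p)+\gamma)/(1-\gamma)+\gamma$. Otherwise $P(\{w\})\ge\delta$. By Step 2 and (4.5), the overall probability of rejection on $w$ is at most

$$\varepsilon+2\alpha+\xi\{(P,p)\mid P(\{w\})\ge\delta\}.$$

Let $F$ be the set of $w$ for which the last term exceeds $\alpha$. Outside $F$, the probability of rejection is at most $\varepsilon+\eta$. Each theory has at most $1/\delta$ atoms of mass at least $\delta$. Summing the last term over any $n$ distinct points of $F$ therefore gives $n\alpha\le1/\delta$. Hence

$$|F|\le\frac1{\alpha\delta}=27\,\eta^{-3}\ln k.$$

**The bound $(1-\varepsilon)/2$ in part (iii).** Take the strategy and the set $F$ from part (ii). If $F$ is empty, then $V(M)\ge1-\varepsilon-\eta$.

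Otherwise consider the game in which Nature must choose a sequence in $F$. The pairs $(P,b)$ produce only finitely many patterns of verdicts on $F$, so this is a finite game. Against any distribution $Q$ on $F$, the expert can announce $Q$ and a test whose error at $Q$ is at most $\varepsilon$. By the finite minimax theorem, some strategy passes on each $w\in F$ with probability at least $1-\varepsilon$.

An equal mixture of the two strategies passes on every sequence with probability at least $(1-\varepsilon-\eta)/2$. Let $\eta\to0$. ∎

### 4.5. Proof of Proposition 4

Take $q$ and the tests $T^b$ from Section 4.3, with $N$ answers, equal lengths $\lambda_b=1/N$, and any lottery parameter $\theta\in(0,1]$. Modify $T^b$ so that it also rejects on $0^\infty$ whenever $q(P)\ne b$. Call the new test $S^b$.

The test $S^b$ is prequential, because $q(P)$ is a Borel function of $\lim_nP(0^n)$. For $b=q(P)$, its error at $P$ is still at most $\theta/N$. So $(S^1,\dots,S^N)$ is a menu of level $\theta/N$.

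**Part (i).** Take $N=k$ and $\theta=k\varepsilon$. For every $(P,b)$, every $m$, and all large $n$,

$$\theta\,S^b(0^\infty,P)+2^{-m}\sum_{v\in\{0,1\}^m}S^b(0^n1v0^\infty,P)\ \le\ 1+2^{-m}.$$

Indeed, the first term vanishes if $b\ne q(P)$, and (4.4) applies if $b=q(P)$. Integrating and applying Fatou's lemma gives $(1+\theta)V(M)\le1+2^{-m}$. Let $m\to\infty$.

For the remaining parts take $\theta=1$, so that a flag causes immediate rejection. Then, for every $(P,b)$,

$$S^b(0^\infty,P)+S^b(0^n10^\infty,P)\le1\quad\text{for all large }n.\tag{4.7}$$

To *apply $S^b$ after a history $u$* means to apply it to the outcomes that follow $u$ and to the conditional theory given $u$. If $P(u)=0$, use the point mass at $0^\infty$ as the conditional theory. This operation preserves the prequential property.

**Part (ii).** The lower bound is Proposition 3(iii). For the upper bound, choose a dyadic rational $\theta_0=i/2^r$ with $0<\theta_0<\varepsilon$, and choose $N$ with $\theta_0+1/N\le\varepsilon$.

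An entry of the menu is a list $(b_u)_{u\in\{0,1\}^r}$ with each $b_u\in\{1,\dots,N\}$. Its test runs the $\theta_0$-lottery during the first $r$ periods. If the realized history $u$ survives, the test applies $S^{b_u}$ after $u$. The menu is finite. Choosing the correct $b_u$ for each conditional theory gives error at most $\theta_0+1/N$, so the menu has level $\varepsilon$.

For any theory, Lemma 4 shows that exactly a fraction $1-\theta_0$ of the histories $u$ survive the lottery. Consider the $2^{r+1}$ sequences $u0^\infty$ and $u0^n10^\infty$. By (4.7), each pair of theory and entry passes on at most a fraction $(1-\theta_0)/2$ of them once $n$ is large. Fatou's lemma gives $V(M)\le(1-\theta_0)/2$. Let $\theta_0$ increase to $\varepsilon$.

**Part (iii).** Put $N=\lceil1/\varepsilon\rceil$ and $m=\lfloor\ln k/\ln N\rfloor$. Choose histories $u_1,\dots,u_m$ with disjoint cylinders. For each list $(b_1,\dots,b_m)\in\{1,\dots,N\}^m$, include the test that applies $S^{b_i}$ after $u_i$ for each $i$, and accepts elsewhere.

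There are $N^m\le k$ such tests, and repeating some of them gives exactly $k$. The menu has level $1/N\le\varepsilon$.

Fix a strategy and $\eta>0$. By (4.7) and Fatou's lemma, for each $i$ there is an $n$ such that the passing probabilities on $u_i0^\infty$ and $u_i0^n10^\infty$ sum to less than $1+2\eta$. So each of the $m$ disjoint cylinders contains a sequence on which the strategy passes with probability below $1/2+\eta$. ∎
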